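# TV-L1 IMAGE APPROXIMATION WITH AN UNKNOWN PALETTE: AN EXACT CONVEX MODEL FOR INTERVAL QUOTAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Shi and Tai showed that thresholding a TV-L1 minimizer solves the discrete constrained TV-L1 problem, provided that the gray values are prescribed and the input takes only these values. We remove both assumptions. The input is any integrable scalar image, and the set of output values, the *palette*, is an unknown finite subset of a compact interval. It may carry nonnegative label costs. It must obey *interval quotas*, which bound the number of its values in the whole range and in any given family of open subintervals. We construct a convex model in an image and a measure on the gray axis, and prove that it is exact: every minimizer, thresholded at every value of one shift parameter, gives a globally optimal image and palette. The result also holds for inpainting and other convex data terms. We then prove two converses for this relaxation. On a finite gray scale, interval quotas are the only subset-closed palette constraints for which it is exact for all images, weights and label costs. Among continuous nondecreasing penalties of the residual, only the convex ones are always exact.

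**Key words.** convex relaxation, total variation, coarea formula, quantization, label costs

**AMS subject classifications.** 49J45, 49M29, 68U10, 90C25

## 1. Introduction.

In some total-variation models a combinatorial constraint can be dropped at no loss. The basic example is the TV-L1 model

$$\min_u\ \Big\{P(u):=\alpha\int_\Omega|f-u|\,dx+\mathrm{TV}(u)\Big\}. \tag{1.1}$$

For binary $f$, the level sets of a minimizer solve the binary constrained problem [6, 7]. Yuan, Shi and Tai [19, Prop. 3.4] extended this to inputs with values $f_1<\dots<f_n$. If $u^*$ minimizes (1.1) and $f_i<\gamma_i<f_{i+1}$, then

$$u^\gamma=f_1+\sum_{i=1}^{n-1}(f_{i+1}-f_i)\,\mathbf 1_{\{u^*>\gamma_i\}} \tag{1.2}$$

minimizes $P$ among images with values in $\{f_1,\dots,f_n\}$.

In quantization and segmentation the gray values are usually not known in advance. Fix a compact interval $\Gamma$, and call a nonempty finite set $\Lambda\subset\Gamma$ a *palette*. We study

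$$E^*:=\min_{\Lambda,\ v:\Omega\to\Lambda}\ \Big\{P(v)+\sum_{a\in\Lambda}c(a)\Big\}\qquad\text{s.t.}\quad \#(\Lambda\cap I)\le k_I\quad\forall I\in\mathcal I. \tag{1.3}$$

Here $c\ge0$ is a label cost, and $\mathcal I$ is a family of relatively open subintervals of $\Gamma$ that includes $\Gamma$. The *quotas* $k_I\ge 0$ are integers. The family may be infinite and its members may overlap. Quotas express any combination of the following:

- a total budget of $k_\Gamma$ gray values;
- a prescribed closed gray scale $A$, through quota $0$ on the components of $\Gamma\setminus A$;
- a minimal contrast $\delta$ between distinct values, through quota $1$ on every $\Gamma\cap(t,t+\delta)$;
- separate budgets in different intensity bands.

Model (1.1) does not solve (1.3). In §5.1 it has a unique minimizer, and no pointwise function of that minimizer is an optimal two-valued image.

**Previous Works and Motivations.** For *prescribed* ordered labels the theory goes well beyond [19]. Convex data terms lead to independent binary problems [9, 5], and arbitrary data terms can be handled exactly by lifting [13, 17].

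For *unknown* labels, the closest works are those of Yuan and Boykov [18] and Bae, Yuan and Tai [2]. They treat the Potts regularizer and relax the use of a label by the supremum of its indicator function. We adopt this device. As far as we know, no exactness theorem valid for all inputs is available for it, and general label-cost problems are NP-hard [10]. Alternating schemes for regularized quantization [8] and iterated thresholding of a denoised image [4] do not guarantee global optimality.

Without spatial regularization, (1.3) is a location problem on a line. Such problems can be solved by dynamic programming (see [12]) or by rounding cumulative sums with one random shift [3]. This rounding is Madow's systematic sampling [16], and related set families occur in [15]. We use the same sampling for the palette. The new point is that it can be coupled with a thresholding of the image, so that the data term, the total variation and the label cost are all preserved in the mean.

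**Contributions.** Under the assumptions listed at the start of §2, we obtain the following.

1. We give a convex model for (1.3) that satisfies an exact coarea formula in the image and the palette jointly (Prop. 3.3). The gray axis need not be discretized.
2. Every minimizer of this model rounds, by a formula of the form (1.2), to a global optimum of (1.3) (Prop. 3.4). The theorem of [19] is a special case. On a finite gray scale we also obtain a dual model with no gap.
3. On a finite gray scale, we determine all subset-closed palette constraints for which the relaxation is exact for every image, weight and label cost. They are precisely the interval quotas (Prop. 3.7).
4. For data terms $\alpha\varphi(|f-u|)$ with $\varphi$ continuous and nondecreasing, exactness for all instances holds if and only if $\varphi$ is convex (Prop. 3.8).

## 2. Equivalent Models.

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain. We use the compactness theorem in $BV(\Omega)$, the lower semicontinuity of $\mathrm{TV}$ in $L^1$, and the coarea formula

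$$\mathrm{TV}(u)=\int_{\mathbb R}\mathrm{Per}(\{u>\gamma\})\,d\gamma,$$

with perimeters taken in $\Omega$; see [1]. The cost $c:\Gamma\to[0,\infty)$ is continuous, and at least one palette satisfies the quotas.

We allow the more general energy

$$P(u)=\int_\Omega\rho(x,u(x))\,dx+\mathrm{TV}(u).$$

Here $\rho:\Omega\times\Gamma\to[0,\infty)$ is measurable in $x$, convex and continuous in the gray value, and $\max_t\rho(\cdot,t)\in L^1(\Omega)$. The TV-L1 case is $\rho(x,t)=\alpha|f(x)-t|$ with $f\in L^1(\Omega)$. Convexity is dropped only in §3.2.

### 2.1. Convex Primal Model.

We identify a palette with its counting measure $m_\Lambda=\sum_{a\in\Lambda}\delta_a$ and relax it to an element of the convex set

$$\mathcal M=\{m\ge0\text{ a Borel measure on }\Gamma:\ m(\Gamma)\ge1,\ \ m(I)\le k_I\ \ \forall I\in\mathcal I\}.$$

The cost of producing a gray value $z$ by mixing the values available in $m$ is

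$$\rho_m(x,z)=\inf\Big\{\int\rho(x,t)\,d\mu(t):\ 0\le\mu\le m,\ \ \mu(\Gamma)=1,\ \ \int t\,d\mu(t)=z\Big\}, \tag{2.1}$$

with $\inf\emptyset=+\infty$. The constraints are linear in $(\mu,m,z)$, so $\rho_m(x,z)$ is jointly convex in $(m,z)$. Prop. 3.1 gives it in closed form. Our *primal model* is the convex problem

$$\min_{u\in BV(\Omega),\ m\in\mathcal M}\ \Big\{F(u,m):=\int_\Omega\rho_m(x,u(x))\,dx+\mathrm{TV}(u)+\int_\Gamma c\,dm\Big\}. \tag{2.2}$$

Jensen's inequality gives $\rho_m\ge\rho$, with equality at any $z$ such that $m(\{z\})\ge1$. Hence

$$F(v,m_\Lambda)=P(v)+\sum_{a\in\Lambda}c(a)\qquad\text{for }v:\Omega\to\Lambda, \tag{2.3}$$

and (2.2) is a relaxation of (1.3).

### 2.2. Equivalent Lifted Model.

Suppose that the quotas confine the palette to a finite gray scale $A=\{t_1<\dots<t_n\}$. Then $m=\sum_i m_i\delta_{t_i}$, and we may take $\mathcal I$ finite. Combining the lifting of [13, 17] with the device of [18] gives

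$$\min_{\mu,m}\ \sum_{i}\int_\Omega\rho(x,t_i)\mu_i\,dx+\sum_{i<n}(t_{i+1}-t_i)\,\mathrm{TV}\Big(\sum_{l>i}\mu_l\Big)+\sum_i c(t_i)m_i, \tag{2.4}$$

subject to $m\in\mathcal M$, $0\le\mu_i(x)\le m_i$ and $\sum_i\mu_i(x)=1$.

### 2.3. Equivalent Primal-Dual and Dual Models.

In the same setting, take dual variables $p\in C_c^1(\Omega;\mathbb R^N)$ with $|p|\le1$, $\lambda\in L^1(\Omega)$, and $\beta_I\ge0$. Put $\tilde c_i=c(t_i)+\sum_{I\ni t_i}\beta_I$. The *primal-dual model* has the Lagrangian

$$L=\int_\Omega\lambda\,dx+\sum_i\int_\Omega\mu_i\big(\rho(x,t_i)+t_i\operatorname{div}p-\lambda\big)\,dx+\sum_i\tilde c_i\,m_i-\sum_I\beta_Ik_I. \tag{2.5}$$

The *dual model* is

$$\sup_{p,\lambda,\beta}\ \int_\Omega\lambda\,dx-\sum_I\beta_Ik_I\qquad\text{s.t.}\quad\int_\Omega\big(\lambda-\rho(x,t_i)-t_i\operatorname{div}p\big)_+dx\le\tilde c_i\quad\forall i. \tag{2.6}$$

Coro. 3.6 shows that (2.2), (2.4) and (2.6) have the same value.

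### 2.4. Image Inpainting.

If $f$ is observed only on a measurable set $\Pi\subset\Omega$, take $\rho(x,t)=\alpha\mathbf 1_\Pi(x)|f(x)-t|$. This satisfies our assumptions, so inpainting needs no separate argument.

## 3. Global and Exact Optimums.

Let $m\in\mathcal M$ and $M=m(\Gamma)$. Define

$$q(s)=\min\{t\in\Gamma:\ m(\Gamma\cap(-\infty,t])>s\},\quad 0\le s<M,$$

$$Q(w)=\int_w^{w+1}q(s)\,ds,\quad 0\le w\le M-1.$$

The quantile function $q$ is nondecreasing and right-continuous, and it maps Lebesgue measure on $[0,M)$ to $m$. Its sliding average $Q$ is nondecreasing and Lipschitz, with $Q'(w)=q(w+1)-q(w)$ almost everywhere.

We first show that the best mixture in (2.1) is a window of consecutive mass, whatever the point $x$. The proof is a classical sign-change argument, as in [14].

**Proposition 3.1 (Window Principle).** *We have $\rho_m(x,z)<\infty$ if and only if $Q(0)\le z\le Q(M-1)$. If $z=Q(w)$, then*

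$$\rho_m(x,z)=\int_w^{w+1}\rho(x,q(s))\,ds. \tag{3.1}$$

*Proof.* Let $\chi_w$ be the indicator function of $[w,w+1)$. The image of $\chi_w\,ds$ under $q$ is a probability measure $\mu_w\le m$ with mean $Q(w)$. Since $Q$ is continuous, every $z\in[Q(0),Q(M-1)]$ is feasible, and "$\le$" holds in (3.1).

Let $\mu\le m$ be any probability measure, and put $\eta=(d\mu/dm)\circ q$. Then $0\le\eta\le1$, $\int\eta\,ds=1$, and $\int g\,d\mu=\int g(q)\eta\,ds$ for bounded Borel $g$. With $b=\sup_{[0,1)}q$ we have $(q-b)(\eta-\chi_0)\ge0$. Integrating shows that the mean of $\mu$ is at least $Q(0)$. Similarly, $(q-q(M-1))(\eta-\chi_{M-1})\le0$ shows that it is at most $Q(M-1)$.

Now suppose that $\mu$ has mean $z=Q(w)$, and put $a=q(w)$ and $b=\sup_{[w,w+1)}q$. If $a=b$, then $\mu_w=\delta_z$ is optimal by Jensen's inequality. Otherwise, let $\ell$ be the affine function that agrees with $\rho(x,\cdot)$ at $a$ and $b$. By convexity, $\rho(x,\cdot)-\ell$ is nonpositive on $[a,b]$ and nonnegative outside $(a,b)$. Therefore

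$$\big(\rho(x,q)-\ell(q)\big)(\eta-\chi_w)\ge0\quad\text{a.e. on }[0,M).$$

The measures $\mu$ and $\mu_w$ have equal mass and mean, so the terms containing $\ell$ integrate to zero. This proves "$\ge$" in (3.1). □

We can now define the rounding. For a *shift* $\theta\in[0,1)$, let $r$ be the number of integers $i\ge0$ with $\theta+i<M$. The gray values and thresholds are

$$a_i=q(\theta+i)\quad(0\le i\le r-1),\qquad \gamma_i=Q(\theta+i)\quad(0\le i\le r-2). \tag{3.2}$$

The rounded palette, its counting measure with multiplicities, and the rounded image are

$$\Lambda^\theta=\{a_0,\dots,a_{r-1}\},\qquad m^\theta=\sum_i\delta_{a_i},\qquad u^\theta=a_0+\sum_{i=0}^{r-2}(a_{i+1}-a_i)\,\mathbf 1_{\{u>\gamma_i\}}. \tag{3.3}$$

The thresholds are nondecreasing in $i$, so $u^\theta$ takes its values in $\Lambda^\theta$.

**Proposition 3.2.** *For every $m\in\mathcal M$ and every $\theta\in[0,1)$, the palette $\Lambda^\theta$ satisfies all quotas. Moreover, $\int_0^1m^\theta\,d\theta=m$.*

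*Proof.* For $I\in\mathcal I$, the set $J=q^{-1}(I)$ is an interval of length $m(I)\le k_I$. It has no largest element, because $q$ is right-continuous and $I$ is relatively open. If $J$ contained $k_I+1$ points of $\theta+\mathbb Z$, its length would therefore exceed $k_I$. Thus $m^\theta(I)\le k_I$.

For bounded Borel $g$ we have

$$\int_0^1\sum_ig(q(\theta+i))\,d\theta=\int_0^Mg(q(s))\,ds=\int g\,dm,$$

which is the second claim. □

**Proposition 3.3 (Joint Coarea Formula).** *If $m\in\mathcal M$ and $F(u,m)<\infty$, then $u=\int_0^1u^\theta\,d\theta$ and*

$$F(u,m)=\int_0^1G(\theta)\,d\theta,\qquad G(\theta):=P(u^\theta)+\int c\,dm^\theta. \tag{3.4}$$

*Proof.* By Prop. 3.1, $Q(0)\le u\le Q(M-1)$ almost everywhere. For such a point $x$, let $w$ be the smallest solution of $Q(w)=u(x)$.

For $0\le i\le r-2$, we have $u(x)>\gamma_i$ exactly when $\theta+i<w$. For $i\ge r-1$, we have $\theta+i\ge M-1\ge w$. Hence $u^\theta(x)=q(\theta+j)$, where $j$ is the number of integers $i\ge0$ with $\theta+i<w$.

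The number $\theta+j$ is the unique point of $\theta+\mathbb Z$ in $[w,w+1)$. It is uniformly distributed in this window when $\theta$ is uniform in $[0,1)$. By Prop. 3.1,

$$\int_0^1u^\theta(x)\,d\theta=Q(w)=u(x),\qquad\int_0^1\rho(x,u^\theta(x))\,d\theta=\rho_m(x,u(x)).$$

Tonelli's theorem now shows that the data term is preserved in the mean.

For $a_i\le\gamma<a_{i+1}$ we have $\{u^\theta>\gamma\}=\{u>\gamma_i\}$. The coarea formula therefore gives

$$\mathrm{TV}(u^\theta)=\sum_{i=0}^{r-2}(a_{i+1}-a_i)\,\mathrm{Per}(\{u>\gamma_i\}),$$

where terms with $a_{i+1}=a_i$ are zero. We integrate over $\theta$, put $s=\theta+i$, and then substitute $\gamma=Q(s)$:

$$\int_0^1\mathrm{TV}(u^\theta)\,d\theta=\int_0^{M-1}Q'(s)\,\mathrm{Per}(\{u>Q(s)\})\,ds=\int_{Q(0)}^{Q(M-1)}\mathrm{Per}(\{u>\gamma\})\,d\gamma=\mathrm{TV}(u).$$

Finally, the label cost is preserved in the mean by Prop. 3.2. □

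These facts give the main result.

**Proposition 3.4 (Exactness).** *Under the assumptions of §2, the nonconvex problem (1.3) and the convex problem (2.2) both attain their minima, and the minima are equal. If $(u,m)$ is any minimizer of (2.2), then for every $\theta\in[0,1)$ the pair $(u^\theta,\Lambda^\theta)$ in (3.3) is a global minimizer of (1.3).*

*Proof.* Take a minimizing sequence $(v_l,\Lambda_l)$ for (1.3). Since $\#\Lambda_l\le k_\Gamma$, we may assume that the palettes have equal size and that their ordered elements converge. Let $\Lambda$ be the set of limits. It satisfies the quotas, because the intervals are relatively open.

The $v_l$ are bounded in $BV(\Omega)$, so a subsequence converges almost everywhere to some $v:\Omega\to\Lambda$. The data term converges by dominated convergence, and $\mathrm{TV}$ is lower semicontinuous. The label cost cannot increase in the limit, since $c$ is continuous and nonnegative. Hence $(v,\Lambda)$ attains $E^*$.

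Let $m\in\mathcal M$ and $F(u,m)<\infty$. By Prop. 3.2 and $c\ge0$,

$$G(\theta)\ge P(u^\theta)+\sum_{a\in\Lambda^\theta}c(a)\ge E^*\qquad\text{for every }\theta. \tag{3.5}$$

So $F(u,m)\ge E^*$ by (3.4). By (2.3), equality holds at $(v,m_\Lambda)$. This proves the first assertion.

If $(u,m)$ is a minimizer, then (3.4) and (3.5) force $G=E^*$ almost everywhere. Fix any $\theta\in[0,1)$, and choose $\theta_l\downarrow\theta$ with $G(\theta_l)=E^*$. For large $l$, the number $r$ is the same at $\theta_l$ and at $\theta$. The values $a_i$ converge by right-continuity of $q$, and the thresholds $\gamma_i$ converge from above. Thus $u^{\theta_l}\to u^\theta$ pointwise. Lower semicontinuity gives $G(\theta)\le E^*$, and (3.5) completes the proof. □

**Corollary 3.5 ([19, Prop. 3.4]).** *If $f$ takes values in $\{f_1<\dots<f_n\}$, $u^*$ minimizes (1.1) and $f_i\le\gamma_i<f_{i+1}$, then (1.2) minimizes $P$ among images with values in $\{f_1,\dots,f_n\}$.*

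*Proof.* Take $\Gamma=[f_1,f_n]$, the gray scale $\{f_1,\dots,f_n\}$, $k_\Gamma=n$, $c=0$ and $m=\sum_i\delta_{f_i}$. By (3.1), $\rho_m(x,\cdot)$ is the piecewise affine interpolant of $\alpha|f(x)-\cdot|$ at the $f_i$, so it equals this function on $\Gamma$. Truncation shows that $u^*$ takes values in $\Gamma$. Since $F\ge P$ everywhere, $(u^*,m)$ minimizes (2.2). Prop. 3.4 gives the claim for $\gamma_i=(1-\theta)f_i+\theta f_{i+1}$ with a common $\theta$.

For independent thresholds, note that $P(u^\gamma)$ is a constant plus a sum of terms, each depending on one $\gamma_i$. This sum is minimal for every common $\theta$. Each term is therefore minimal for every $\gamma_i$. □

**Corollary 3.6.** *On a finite gray scale, (2.4) and (2.6) both have the value $E^*$. If $(\mu,m)$ minimizes (2.4), then $(\sum_it_i\mu_i,m)$ minimizes (2.2).*

*Proof.* For $(\mu,m)$ feasible in (2.4), put $u=\sum_it_i\mu_i$. Let $H(\mu,m)$ be the energy in (2.4) with its middle term replaced by $\mathrm{TV}(u)$. Since

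$$u=t_1+\sum_{i<n}(t_{i+1}-t_i)\sum_{l>i}\mu_l,$$

the energy in (2.4) is at least $H(\mu,m)$, and $H(\mu,m)\ge F(u,m)\ge E^*$. Equality holds throughout for the indicator functions of a minimizer of (1.3). This proves the claims about (2.4), and also that $\min H=E^*$.

The set $Z=\{(\mu,m):0\le\mu_i\le m_i\le k_\Gamma\}$ is convex and weak* compact in $L^\infty(\Omega)^n\times\mathbb R^n$. The Lagrangian (2.5) is affine and continuous on $Z$, and affine in the dual variables. Its supremum over the dual variables is $H$ at feasible points and $+\infty$ elsewhere. The minimax theorem [11] gives $E^*=\sup\min_ZL$, where

$$\min_ZL=\int_\Omega\lambda\,dx-\sum_I\beta_Ik_I-k_\Gamma\sum_i(g_i)_+$$

and $g_i$ is the left side minus the right side of the $i$-th constraint in (2.6). Increasing $\beta_\Gamma$ by $\max_i(g_i)_+$ makes every $g_i$ nonpositive and does not lower this expression. So the supremum equals (2.6). □

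### 3.1. Exactness Forces Interval Quotas.

Fix a finite gray scale $A$, and let $\Gamma$ be its convex hull. A rule saying which values may be used together is a nonempty family $\mathcal P$ of palettes in $A$ that is *subset-closed*: every nonempty subset of a member is a member.

The smallest convex set of measures representing this rule is $K=\operatorname{conv}\{m_\Lambda:\Lambda\in\mathcal P\}$. We call $\mathcal P$ *exact* if

$$\inf_{u,\ m\in K}F(u,m)=\min_{\Lambda\in\mathcal P,\ v:\Omega\to\Lambda}\Big\{P(v)+\sum_{a\in\Lambda}c(a)\Big\} \tag{3.6}$$

holds for the TV-L1 data term with every $f\in L^1(\Omega)$, every $\alpha>0$ and every $c\ge0$. If (3.6) fails, it also fails for every larger convex set in place of $K$.

**Proposition 3.7.** *On any bounded Lipschitz domain, a subset-closed family $\mathcal P$ is exact if and only if it consists of all palettes in $A$ that satisfy some system of interval quotas.*

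*Proof.* If $\mathcal P$ is defined by quotas, then $K\subset\mathcal M$, and (3.6) follows from Prop. 3.4 and (2.3).

Conversely, suppose that $\mathcal P$ is exact. For each interval $I$ put $k_I=\max_{\Lambda\in\mathcal P}\#(\Lambda\cap I)$. Since $A$ is finite, it does not matter whether the intervals are open. Assume that some palette satisfies these quotas but is not in $\mathcal P$, and choose an inclusion-minimal one, $S=\{s_0<\dots<s_k\}$.

*Step 1: a fractional palette.* The quota of $[s_0,s_k]$ is at least $k+1$. As $\mathcal P$ is subset-closed, it has a member $\Lambda_0\subset[s_0,s_k]$ with exactly $k+1$ elements. If $k=0$, then $\Lambda_0=S$, which is impossible. So $k\ge1$, and by minimality every $S\setminus\{s\}$ with $s\in S$ belongs to $\mathcal P$. Put

$$\varepsilon=(k+1)^{-2},\qquad m=\varepsilon\,m_{\Lambda_0}+\frac{1-\varepsilon}{k+1}\sum_{s\in S}m_{S\setminus\{s\}}\in K.$$

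Then $m(\Gamma)=k+\varepsilon$, and

$$m(B)\le\frac k{k+1}+\varepsilon(k+1)=1\qquad\text{whenever }\#(B\cap S)\le1. \tag{3.7}$$

*Step 2: a test image.* Let $Y=\{(a+b)/2:a,b\in A\}$. Cut $\Omega$ by parallel hyperplanes into sets $\Omega_y$, $y\in Y$, of positive measure, and put $f=y$ on $\Omega_y$. Write $B_{y,\tau}=[y-\tau,y+\tau]$ and define

$$V(\Lambda)=\sum_y|\Omega_y|\operatorname{dist}(y,\Lambda),\qquad W=\sum_y|\Omega_y|\int_0^\infty\big(1-m(B_{y,\tau})\big)_+d\tau.$$

Let $\mu_y\le m$ consist of one unit of the mass of $m$ nearest to $y$, and let $u$ equal the mean of $\mu_y$ on $\Omega_y$. Then $\mathrm{TV}(u)<\infty$, and the data term of $F(u,m)$ is at most $\alpha W$. On the other hand, $P(v)\ge\alpha V(\Lambda)$ for every $v:\Omega\to\Lambda$. Apply (3.6) with the cost $\alpha c$, divide by $\alpha$, and let $\alpha\to\infty$. This gives

$$\min_{\Lambda\in\mathcal P}\Big\{V(\Lambda)+\int c\,dm_\Lambda\Big\}\le W+\int c\,dm\qquad\text{for all }c\ge0. \tag{3.8}$$

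Consider the finite linear program that minimizes $\mathbb E\,V(\Lambda)$ over random palettes $\Lambda\in\mathcal P$ with $\mathbb E\,m_\Lambda\le m$. It is feasible because $m\in K$. By linear programming duality and (3.8), its value is at most $W$. Fix an optimal random palette $\Lambda$.

*Step 3: this random palette must take the value $S$.* For every interval $B$,

$$\mathbb P(\Lambda\cap B\ne\emptyset)\le\min\{1,\mathbb E\,\#(\Lambda\cap B)\}\le\min\{1,m(B)\}. \tag{3.9}$$

Also,

$$\mathbb E\,V(\Lambda)=\sum_y|\Omega_y|\int_0^\infty\mathbb P(\Lambda\cap B_{y,\tau}=\emptyset)\,d\tau\le W.$$

So equality holds throughout (3.9) for $B=B_{y,\tau}$, for every $y$ and almost every $\tau$. Any nonempty set $B\cap A$, with $B$ an interval, equals $B_{y,\tau}\cap A$ for some $y\in Y$ and all $\tau$ in an interval of positive length. Hence equality holds in (3.9) for every interval.

When $m(B)\le1$, this means that $\#(\Lambda\cap B)\le1$ almost surely and $\mathbb E\,\#(\Lambda\cap B)=m(B)$. Taking singletons gives $\mathbb E\,\#\Lambda=k+\varepsilon$.

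Thus some realization $\Lambda\in\mathcal P$ has at least $k+1$ points. It lies in $[s_0,s_k]$, which carries $m$. By (3.7), it has at most one point in each $[s_j,s_{j+1})$ and in each $(s_j,s_{j+1}]$. The $k+1$ sets $[s_0,s_1),\dots,[s_{k-1},s_k),\{s_k\}$ must therefore each contain exactly one of its points. In particular $s_k\in\Lambda$.

If $s_{j+1}\in\Lambda$, then $\Lambda$ misses $(s_j,s_{j+1})$, so $s_j\in\Lambda$. Downward induction gives $\Lambda=S$, contradicting $S\notin\mathcal P$. □

### 3.2. Exactness Forces a Convex Data Term.

For prescribed labels, lifting is exact for arbitrary data terms [13, 17]. This is no longer true for unknown palettes. We state the result for (2.4), which is at least as tight as (2.2) for any $\rho$.

**Proposition 3.8.** *Let $\Omega=(0,1)^N$, let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and let $\rho(x,t)=\alpha\varphi(|f(x)-t|)$. Then (2.4) and (1.3) have the same value for all bounded $f$, all $\alpha>0$, and all finite gray scales, quotas and label costs if and only if $\varphi$ is convex.*

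*Proof.* If $\varphi$ is convex, so is $\rho(x,\cdot)$, and Coro. 3.6 applies.

Otherwise $g=\varphi(|\cdot|)$ is not midpoint convex, so $g(z-h)+g(z+h)<2g(z)$ for some $z$ and some $h>0$. Take the gray scale $A=\{t_1,t_2,t_3\}=\{-h,0,h\}$ with $k_\Gamma=3$. For $l=1,2,3$ we choose numbers $y_l,y_l'$ such that

$$D_l(t)=\tfrac12\big(g(t-y_l)+g(t-y_l')\big)$$

has exactly the two minimizers $A\setminus\{t_l\}$ on $A$.

- For $l=2$, take $\pm z$.
- For $l=3$, take $-h/2\pm\eta$, where $\eta=\max\{b-h/2,\,h/2\}$ and $b=\max\{s:\varphi(s)=\varphi(0)\}<\infty$. By symmetry, $D_3(-h)=D_3(0)$. If $b\ge h$, then $D_3(0)=\varphi(0)<D_3(h)$. If $b<h$, then $2D_3(h)-2D_3(0)=\varphi(2h)-\varphi(0)>0$.
- For $l=1$, take the negatives of the numbers used for $l=3$.

Put

$$D=\tfrac13\sum_l\min_AD_l,\qquad\delta=\min_l\big(D_l(t_l)-\min_AD_l\big)>0,\qquad c\equiv9h,\qquad\alpha=27h/\delta.$$

Cut $\Omega$ into three equal slabs $\Omega_l$ orthogonal to $e_1$, and cut each slab into an even number of stripes of width $\varepsilon$. On $\Omega_l$, let $f$ alternate between $y_l$ and $y_l'$.

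In (2.4) choose $m_i=1/2$ for all $i$, and let $\mu$ be uniform on $A\setminus\{t_l\}$ in $\Omega_l$. The data term is $\alpha D$, the regularizer is at most $4h$, and the label cost is $13.5h$. So the value of (2.4) is at most $\alpha D+17.5h$.

Now let $v:\Omega\to A$, and let $C$ bound all the numbers $g(t_i-y_l')$. Pair each point $x$ of an odd stripe with $x+\varepsilon e_1$. The set of such $x$ with $v(x)\ne v(x+\varepsilon e_1)$ has measure at most $\varepsilon\,\mathrm{TV}(v)/h$. Hence

$$\int_\Omega g(v-f)\,dx\ge D-C\varepsilon\,\mathrm{TV}(v)/h.$$

If $\alpha C\varepsilon\le h$, it follows that $P(v)\ge\alpha D$. A palette with at least two values then costs at least $\alpha D+18h$. A palette with one value costs at least $\alpha D+\alpha\delta/3+9h=\alpha D+18h$. The value of (1.3) therefore exceeds that of (2.4). □

## 4. Rounding-Based Algorithm.

On a finite gray scale, the results above give the following procedure.

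**Algorithm 1.**

- Compute a feasible point $(\mu,m)$ of (2.4) and a feasible point of (2.6). Let $\Delta$ be the difference of their values.
- Put $u=\sum_it_i\mu_i$. Let $q=t_i$ on $[m_1+\dots+m_{i-1},\ m_1+\dots+m_i)$.
- Choose $\theta\in[0,1)$ and return $(u^\theta,\Lambda^\theta)$ from (3.2) and (3.3).

The output satisfies all quotas for every $\theta$, however large $\Delta$ is. If $(\mu,m)$ is optimal, every $\theta$ gives a global optimum. In general, (3.4) and (3.5) show that for uniformly random $\theta$ the expected excess over $E^*$ is at most $\Delta$. By Coro. 3.6, $\Delta$ can be made arbitrarily small.

Props. 3.1–3.4 use only the coarea formula, compactness and lower semicontinuity of $\mathrm{TV}$. They therefore remain valid on a pixel graph with $\mathrm{TV}(u)=\sum_{x\sim y}w_{xy}|u(x)-u(y)|$ and $w_{xy}\ge0$, where (2.4) is a linear program. They do not cover isotropic finite differences, which lack a coarea formula.

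## 5. Examples.

Both examples are one-dimensional and are computed by hand.

### 5.1. Rounding the TV-L1 Minimizer Is Not Enough.

Let $\Omega=(0,16)$, $\alpha=1$, $\Gamma=[0,2]$, $c=0$ and $k_\Gamma=2$. Let $f$ take the values $0,1,0,2,1,2$ on consecutive intervals of lengths $5,2,1,1,2,5$.

For $0<\gamma<1$, the set $\{f>\gamma\}=(5,7)\cup(8,16)$ has perimeter $3$. Comparing sets of perimeter $0$, $1$ and at least $2$ shows that $(5,16)$ is the unique minimizer of $\mathrm{Per}(U)+|U\triangle\{f>\gamma\}|$. By symmetry, the unique minimizer for $1<\gamma<2$ is $(11,16)$. The layer decomposition of $P$ [6] shows that (1.1) has a unique minimizer $u^*$, equal to $0,1,2$ on $(0,5)$, $(5,11)$, $(11,16)$.

A pointwise function of $u^*$ takes values $b_1,b_2,b_3$ on these intervals and has energy

$$|b_1-b_2|+|b_2-b_3|+5|b_1|+4|b_2-1|+|b_2|+|b_2-2|+5|b_3-2|.$$

This is at least $10$ if $b_1=b_3$, and at least $8$ if $b_2=b_3$ or $b_1=b_2$. Yet $v=2\cdot\mathbf 1_{(8,16)}$ has energy $6$. So no choice of palette and thresholds applied to $u^*$ is optimal, whereas Prop. 3.4 returns an optimum. A similar effect in isotonic regression is noted in [12].

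### 5.2. A Constraint That Is Not a Quota.

Let $A=\{0,1,2\}$ and forbid the simultaneous use of $0$ and $2$. This bounds the dynamic range. Take $\Omega=(0,6)$, $f=2\cdot\mathbf 1_{(3,6)}$, $\alpha=1$ and $c\equiv2$. Every admissible pair has energy at least $8$.

The measure $m=\tfrac12m_{\{0,1\}}+\tfrac12m_{\{2\}}$ lies in $K$. With $u=\tfrac12+\mathbf 1_{(3,6)}$ it gives $F(u,m)=3+1+3=7$. Thus an upper bound on the contrast can destroy exactness, while a lower bound never does.

## 6. Conclusions.

The thresholding theorem of [19] extends from a prescribed gray scale to an unknown palette, for arbitrary integrable inputs, convex data terms, label costs and interval quotas. The relaxation stays convex, and one shift parameter rounds the image and the palette together. Props. 3.7 and 3.8 show, in their respective settings, that neither the class of constraints nor the class of residual penalties can be enlarged. These two converses concern the present relaxation and are not statements of computational hardness. We have treated scalar images with total-variation regularization, and make no claim for color images or the Potts model.
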